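# An Unbounded Gap Between Shannon-Type Bounds and the Storage-Retrieval Tradeoff in Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider single-round, zero-error private information retrieval (PIR) of one of $K$ messages from $N$ non-colluding servers, whose total storage is $K+r$ message lengths. Guo, Zhou and Tian proposed entropic linear programs (LPs) as a route to approximating the optimal download cost. We show that this route cannot give a constant-factor approximation for all parameters. Define the Shannon bound as the best lower bound implied by Shannon-type inequalities on the messages, the stored contents, and the answers to all possible queries. For $N\ge K^{1.02}$ and $1/K\le r\le1/\ln K$, we prove that this bound is $\Theta(K\ln(1/r)/\ln K)$, while the optimal download cost is $(1-o(1))K$. For $N\ge K^{1.02}$, the ratio between the two is also unbounded at every fixed $r>0$. The entropic LP with one answer per server and message is weaker still. For $\max\{2K/(N-1),C\ln K\}\le r\le K$, with $C$ an absolute constant, its value is $O(\ln(2K/r))$, while the optimum is $\Theta(K/r)$. The proofs combine two explicit polymatroids with a non-Shannon-type converse.

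## I. Introduction

In a PIR system, a user downloads one of $K$ messages from $N$ servers, and no single server may learn which one. We measure all costs in message lengths. If $\alpha$ and $\beta$ are the average storage and download per server, then the *redundancy* is $r=N\alpha-K$ and the total download is $D=N\beta$.

Sun and Jafar [2] found the optimal download for replicated storage. For small redundancy, the MDS-PIR codes [3] and their generalization [4] achieve
$$r=K/T,\qquad D<T+1,\qquad T=1,\dots,N-1. \tag{1}$$
Guo, Zhou and Tian [1] gave further codes, including one with $(r,D)=(1,(K+1)/2)$ when $N>K$.

Converse results are known for a class of linear codes [5], for separately MDS-coded storage [3], for uncoded storage [6], and for certain jointly MDS-coded systems [7]. Without restrictions on the code, Tian [8] proved
$$D\ge K-(N-1)r, \tag{2}$$
which becomes vacuous at $r=K/(N-1)$.

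The bounds of [8] were improved in [1] through a *relaxed entropic LP*, a polynomial-size relaxation of the generic entropic LP [9]. That work left open the approximation of the download cost in the storage-bound regime, and suggested further study of the LP as a way forward. Earlier, Tian had found a bound for $N=K=2$ that his computation with Shannon-type inequalities did not reproduce. He suggested that an exact characterization may need non-Shannon-type inequalities [8].

In this work we show that Shannon-type inequalities do not suffice even for a constant-factor characterization. There are three results.

1. **The order of the Shannon bound.** We allow every private query distribution, and every Shannon-type inequality on the messages, stored contents and answers. For $N\ge K^{1.02}$ and $1/K\le r\le1/\ln K$, the resulting bound is $\Theta(K\ln(1/r)/\ln K)$. This is the main result.
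2. **A converse that exceeds it.** Every code with $r>0$ satisfies $D\ge K(1-r\ln(1+1/r))$, for any number of servers.
3. **An exponential gap for the entropic LPs.** For $\max\{2K/(N-1),C\ln K\}\le r\le K$, the relaxed LP and the generic LP on $K+N+KN$ variables both have value $O(\ln(2K/r))$. The optimum is $\Theta(K/r)$.

Non-Shannon-type inequalities are known to be necessary for specially designed instances of network coding [11] and index coding [12]. Gaps between index coding parameters can be amplified by products [13]. The gap here occurs in the standard PIR problem itself.

Our methods have several precedents. Csirmaz [14] used an explicit polymatroid to limit Shannon-type proofs in secret sharing. Our converse iterates the copy construction of Zhang and Yeung [10], which Tian's pseudo-message argument [8] brought to PIR. It also uses the principle, familiar from secret key agreement [15], that locally generated public messages cannot increase dependence.

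Section II defines the bounds, and Section III states the results. Section IV constructs the polymatroids, and Section V proves the lower bounds. Section VI concludes. The longest verification is in the appendix.

## II. Problem Formulation

We use the model of [1], write $[i:j]=\{i,\dots,j\}$, and normalize entropies by the message length. The messages $W_{1:K}$ are independent and uniform. Server $n$ stores a function $S_n$ of the messages. On a query $q$ from a finite set, it returns a function $A_{n,q}$ of $S_n$.

To retrieve $W_k$, the user draws a query vector $Q^{[k]}$ independently of the messages. Privacy means that the law $\pi_n$ of $Q_n^{[k]}$ does not depend on $k$. The entropy function $h$ of a code satisfies
$$h(W_{\mathcal C})=|\mathcal C|,\qquad h(S_n|W_{1:K})=0,\qquad h(A_{n,q}|S_n)=0, \tag{3}$$
$$h(W_k|A_{1,q_1},\dots,A_{N,q_N})=0\quad\text{whenever }\Pr(Q^{[k]}=q_{1:N})>0. \tag{4}$$
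The redundancy and the download of the code are at least
$$\sum_n h(S_n)-K\qquad\text{and}\qquad\sum_n\mathbb E_{q\sim\pi_n}h(A_{n,q}), \tag{5}$$
respectively. Let $D^*(r)$ be the infimum of the download over codes with redundancy at most $r$. Downloading everything gives $D^*(r)\le K$.

For a set function $f$ and distinct elements $a,a'\notin V$, write
$$\partial_{aa'}f(V)=f(V)+f(V+a+a')-f(V+a)-f(V+a').$$
A *polymatroid* is a nondecreasing set function $h$ with $h(\emptyset)=0$ and all $\partial_{aa'}h\le0$. The Shannon-type inequalities are the linear inequalities valid for all polymatroids. Conditional entropy and mutual information are defined from $h$ by the usual formulas.

**Definition 1.** A *pseudo-code* consists of private query distributions and a polymatroid on the symbols $W_k,S_n,A_{n,q}$ that satisfies (3) and (4). Its redundancy and download are the quantities in (5). The *Shannon bound* $D_{\rm Sh}(r)$ is the infimum of the download over pseudo-codes with redundancy at most $r$.

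A converse that uses only (3), (4), privacy, and Shannon-type inequalities on these variables holds for all pseudo-codes. It therefore cannot exceed $D_{\rm Sh}$. Such a converse may condition on the user's key, combine any number of retrievals, and select particular queries. It may not introduce other auxiliary variables that depend on the messages.

We take the *generic entropic LP* on the $K+N+KN$ variables $W_k,S_n,A_n^{[k]}$ counted in [1], with entropies conditioned on the user's key. Its feasible points are the polymatroids that satisfy the analogues of (3) and (4), together with the privacy constraints
$$h(A_n^{[k]},S_{\mathcal A},W_{\mathcal C})=h(A_n^{[k']},S_{\mathcal A},W_{\mathcal C})\quad\text{for all }n,k,k',\mathcal A,\mathcal C. \tag{6}$$
Let $D_{\rm gen}(r)$ be the minimum of $\sum_nh(A_n^{[1]})$ subject to $\sum_nh(S_n)\le K+r$. Let $D_{\rm rel}(r)$ be the corresponding value of the relaxed LP in [1, Proposition 2]. Then
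$$D_{\rm rel}(r)\le D_{\rm gen}(r)\le D_{\rm Sh}(r)\le D^*(r).$$
The first inequality holds because the relaxed constraints follow from the generic ones after symmetrization. For the second, draw one query vector for each $k$, restrict the pseudo-code to those answers, and average over the draw.

## III. Three Main Results

### A. The Order of the Shannon Bound

**Theorem 1.** There are absolute constants $c,C,K_0>0$ such that, for $K\ge K_0$, $N\ge K^{1.02}$ and $1/K\le r\le1$,
$$cK\,\frac{\ln(2/r)}{\ln K}\ \le\ D_{\rm Sh}(r)\ \le\ CK\,\frac{\ln\big((\ln K)/r\big)}{\ln K}. \tag{7}$$
The lower bound holds for every $N$.

*Remark 1.* The upper bound needs some condition on $N$. The proof of (2) is Shannon-type, so $D_{\rm Sh}(r)\le K/2$ requires $N>K/(2r)$.

### B. A Converse Beyond the Shannon Bound

**Theorem 2.** For all $N$, $K$ and $r>0$,
$$D^*(r)\ \ge\ K\Big(1-r\ln\big(1+\tfrac1r\big)\Big)\ \ge\ \frac{K}{2(1+r)}.$$

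The two theorems give the separation.

**Corollary 1.** Let $K\to\infty$ with $N\ge K^{1.02}$.

1. If $1/K\le r\le1/\ln K$, then $D_{\rm Sh}(r)=\Theta(K\ln(1/r)/\ln K)$ and $D^*(r)=(1-o(1))K$.
2. For every fixed $r>0$, we have $D^*(r)/D_{\rm Sh}(r)=\Omega(\ln K/\ln\ln K)$.

For $r>1$, the second part uses $D_{\rm Sh}(r)\le D_{\rm Sh}(1)$.

For example, take $N\ge K^{1.02}$ and $r=1/\ln K$. The user must download almost as much as the whole database. Shannon-type inequalities cannot certify any constant fraction of this amount.

### C. The Gap of the Entropic LPs

**Theorem 3.** There is an absolute constant $C\ge2$ such that, for $K\ge2$, $N\ge3$ and $\max\{2K/(N-1),\,C\ln K\}\le r\le K$,
$$D_{\rm rel}(r)\le D_{\rm gen}(r)\le C\ln\frac{2K}{r},\qquad\text{whereas}\qquad\frac K{4r}\le D^*(r)\le\frac{3K}r.$$

The same limit applies to every explicit bound extracted from either LP.

## IV. Polymatroids That Limit the Entropic Bounds

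### A. Construction-I: The Upper Bound in Theorem 1

The answers will be points of an affine plane, and the retrievals will be lines. Any $d$ answers of a server will determine its content, and one answer will cost about a $1/d$ fraction of that content.

The uncertainty about a message will be a concave function of the number of "blocked" servers. This uncertainty nearly vanishes on a line. When summed over many messages it falls too steeply, so we switch to a flatter function for large sets of messages. A final small correction makes decoding exact.

**Parameters.** All estimates assume that $K$ exceeds an absolute constant. Set
$$\Lambda=K^{1/1000},\qquad\delta=\frac r{(\ln K)^5},\qquad d=\Big\lfloor\frac{\ln\Lambda}{\ln(1/\delta)}\Big\rfloor.$$
Note that $\ln(1/\delta)\le5\ln((\ln K)/r)$. If $d<2$, the upper bound in (7) follows from $D_{\rm Sh}\le K$. Otherwise, it suffices to construct a pseudo-code with redundancy at most $r$ and download at most $2K/d$.

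We may take $N=\lceil K^{65/64}\rceil$, leaving any other servers empty. Define
$$\alpha=\frac{K+r}N,\qquad\kappa=\frac{2\alpha}{d(3d+1)},\qquad m_0=\Big\lfloor\frac r{4\alpha}\Big\rfloor,\qquad\theta=\Lambda^{-2},$$
$$\psi(x)=\min\Big\{4,\Big(\frac x{\theta dN}\Big)^{1/32}\Big\},\qquad\sigma=\psi(1).$$
Since $\alpha=(1+o(1))\Lambda^{-15.625}$, we have
$$d\le\ln K,\qquad r\ge\delta^d\ge\Lambda^{-1},\qquad\Lambda^{14}\le m_0<N,\qquad\kappa\ge\Lambda^{-16},\qquad\sigma\le\Lambda^{-31}. \tag{8}$$
The function $\psi$ is nondecreasing and concave, with $\psi(0)=0$. It satisfies
$$\psi(x+1)-\psi(x)\le\sigma\quad(x\ge0),\qquad\psi(x+y)-\psi(x)\le\frac{y\,\psi(x)}{32x}\quad(x>0,\ y\ge0). \tag{9}$$

**Queries.** Fix a prime $p>N$. To retrieve $W_k$, draw $z$ uniformly from $\mathbb F_p$ and send $z+kn$ to server $n$. Each query is uniform, so privacy holds.

Identify $A_{n,q}$ with the *point* $(n,q)$, and identify $S_n$ with the whole *column* $\{n\}\times\mathbb F_p$. A retrieval of $W_k$ is then a *$k$-line* $\{(n,z+kn):n\in[1:N]\}$. Two distinct points lie on at most one line, over all $k$.

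**Counting functions.** Let $X$ be a set of points, and let $X_n$ be its part in column $n$. Call the column *open* if $|X_n|<d$, and let $m(X)$ count the open columns. Call $X$ *sparse* if $m(X)\ge m_0$. Subsets of sparse sets are sparse. Define
$$s(X)=\sum_{n\text{ open}}(d-|X_n|),\qquad u(X)=\sum_{n\text{ open}}\delta^{|X_n|},\qquad\mu(X)=\kappa\sum_n\ \sum_{0\le i<\min\{|X_n|,d\}}(2d-i).$$
A column that is not open contributes exactly $\alpha$ to $\mu$.

Let $B\subseteq\mathbb F_p$ contain each element independently with probability $\delta$. Call column $n$ *$k$-blocked* if it is open and $q-kn\in B$ for all $(n,q)\in X_n$. Let $b_k(X)$ count the $k$-blocked columns, so that $\mathbb Eb_k=u$.

For a line $\ell$, let $\nu_\ell(X)$ count the open columns in which $X$ misses the point of $\ell$. Finally, let $\tau$ be uniform on $[\theta,2\theta]$ and independent of $B$.

**The rank function.** For sparse $X$, put
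$$\Phi_k=\mathbb E\,\psi(b_k),\qquad\Psi_k=\mathbb E\,\psi(\min\{b_k,\tau s\}),$$
$$Z=\frac\kappa8u+\frac\kappa{\Lambda^2}\,s\ln\frac{edN}s,\qquad J_k=4\delta\sum_{k\text{-lines }\ell}\Big(1-\frac{2\nu_\ell}{m_0}\Big)^+.$$
For $\mathcal C\subseteq[1:K]$, define
$$E_1(X,\mathcal C)=\sum_{k\in\mathcal C}\Phi_k,\qquad E_2(X,\mathcal C)=Z+\sum_{k\in\mathcal C}\Psi_k,\qquad E=\min\{E_1,E_2\},$$
$$F(X,\mathcal C)=\mu+E-\sum_{k\in\mathcal C}J_k,\qquad G(X,\mathcal C)=\min_{\mathcal C'\subseteq[1:K]}\big\{F(X,\mathcal C')+|\mathcal C\setminus\mathcal C'|\big\}.$$
The rank function is
$$h(X,W_{\mathcal C})=\begin{cases}\min\{K,G(X,\mathcal C)\},&X\text{ sparse},\\K,&\text{otherwise.}\end{cases}$$

**Lemma 1.** The function $h$ is a polymatroid.

The proof is in the appendix. We now check the remaining requirements.

- **Messages.** At $X=\emptyset$, we have $\mu=J_k=0$, $b_k=N$ and $s=dN$. Hence $\Phi_k\ge\Psi_k\ge1$. It follows that $F(\emptyset,\mathcal C')\ge|\mathcal C'|$, with equality for $\mathcal C'=\emptyset$. Thus $h(W_{\mathcal C})=|\mathcal C|$. The rest of (3) holds because $h\le K$ and every point belongs to its column.
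- **Decoding.** Let $X$ be the $k$-line with intercept $z$. Then $b_k=0$ unless $z\in B$, so $\Psi_k\le\Phi_k\le4\delta\le J_k$. Adding $k$ to $\mathcal C'$ therefore never increases $F(X,\mathcal C')$. Thus $G(X,\{k\})=G(X,\emptyset)$, which gives (4).
- **Costs.** Taking $\mathcal C'=\emptyset$ gives $h(X)\le\mu(X)$ for sparse $X$. Hence $h(S_n)\le\alpha$ and $h(A_{n,q})\le2\kappa d$. The redundancy is at most $r$, and the download is at most $4(K+r)/(3d+1)\le2K/d$.

This proves the upper bound in (7). ∎

### B. Construction-II: Proof of Theorem 3

**Proposition 1.** For $N,K\ge2$, the generic entropic LP has a feasible point with redundancy at most $K/(N-1)+O(\ln N)$ and download $O(\ln N)$. The implied constants are absolute.

*Proof.* Identify $S_n$ with the set of its $K$ answers. For a set $X$ of answers, call server $n$ *light* if $|X_n|\le1$. Define the following counts:

- $v$ is the number of light servers;
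- $n_k$ is the number of servers with $A_n^{[k]}\in X$;
- $z_k$ is the number of servers with $X_n=\{A_n^{[k]}\}$;
- $s=\sum_n(2-|X_n|)^+$, so that $v\le s\le2v$.

Put $\chi_k=z_k(v-z_k)/(v-1)$ if $v\ge2$, and $\chi_k=0$ otherwise. Write $\chi_{\mathcal C}=\sum_{k\in\mathcal C}\chi_k$.

*Differences of $\chi_{\mathcal C}$.* The numerator $\sum_{k\in\mathcal C}z_k(v-z_k)$ counts certain ordered pairs of light servers. Whether a pair is counted depends only on those two servers. So the numerator is at most $v^2$, and one new answer changes it by at most $2v$. Its second difference across two different servers is at most $4$ in absolute value.

For $v\ge4$, the factor $1/(v-1)$ has first differences $O(v^{-2})$ and second differences across servers $O(v^{-3})$. For $v\le3$, we have $0\le\chi_{\mathcal C}\le3$. Hence there is an absolute constant $c_0$ with the following properties:

- One answer changes $\chi_{\mathcal C}$ by at most $c_0$.
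- For answers $a,a'$ at different light servers, $\partial_{aa'}\chi_{\mathcal C}\le c_0/s$.

An answer added at a server that is not light does not change $\chi_{\mathcal C}$.

*The rank function.* With $H_i=1+\frac12+\dots+\frac1i$, let
$$g(X)=c_0\sum_{i=s+1}^{2N}H_i+2c_0\,\big|\{n:X_n\ne\emptyset\}\big|.$$
An answer at a light server raises $g$ by at least $c_0$. The second difference of $g$ is $-c_0/s$ across different light servers, and at most $-2c_0$ for two answers at one empty server. Thus $g+\chi_{\mathcal C}$ is nondecreasing, and its second differences in these two cases are nonpositive. For two answers at a server that already holds one, the three upper values coincide, so monotonicity suffices. Therefore $g+\chi_{\mathcal C}$ is submodular.

Define $h=\min\{K,f\}$, where
$$(N-1)f(X,W_{\mathcal C})=\sum_{k\notin\mathcal C}\min\{n_k,N-1\}+(N-1)|\mathcal C|+\chi_{\mathcal C}+g.$$
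For fixed $\mathcal C$, this is nondecreasing and submodular in $X$. Adding $W_k$ raises the right side by
$$e_k=(N-1-n_k)^++\chi_k\ge0,$$
which does not depend on $\mathcal C$. If $n_k=N$, then $z_k=v$ and $e_k=0$.

We check that $e_k$ is nonincreasing in $X$.

- A first answer at a server matters only if its index is $k$. It then raises $\chi_k$ by at most $1$. Either the first term of $e_k$ drops by $1$, or $n_k$ reaches $N$ and $e_k$ becomes $0$.
- A second answer lowers one of $z_k$ and $v-z_k$ by $1$. The function $\chi_k$ is nondecreasing in each of these two counts.
- Further answers can only raise $n_k$.

Thus $f$ is a polymatroid, and so is its truncation $h$.

*Constraints and costs.* Condition (3) is immediate, and (4) holds because $e_k=0$ when $n_k=N$.

For (6), add $A_n^{[k]}$ to $(S_{\mathcal A},W_{\mathcal C})$, where $n\notin\mathcal A$. The change in $g$ does not depend on $k$. If $|\mathcal A|\le N-2$, the other terms rise by exactly $1$: through $n_k$ if $k\notin\mathcal C$, and through $\chi_k$ if $k\in\mathcal C$. If $|\mathcal A|=N-1$, they do not change.

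Finally, $(N-1)h(S_n)\le K+O(\ln N)$ and $(N-1)h(A_n^{[k]})=O(\ln N)$. ∎

*Proof of Theorem 3.* Apply Proposition 1 to $\lceil2K/r\rceil+1\le N$ servers, and leave the others empty. The redundancy is at most $r/2+O(\ln K)$, which is at most $r$ when $C$ is large. The download is $O(\ln(2K/r))$. The bounds on $D^*$ follow from Theorem 2 and from (1) with $T=\lceil K/r\rceil$. ∎

## V. Explicit Lower Bounds

### A. Proof of Theorem 2

Fix a code with redundancy at most $r$ and download $D$. For a finite random variable $T$ jointly distributed with the messages, define
$$x=H(S_{1:N}|T),\qquad\rho=\sum_nH(S_n|T)-x,\qquad\Delta=\sum_n\mathbb E_{q\sim\pi_n}H(A_{n,q}|T).$$
For constant $T$, we have $x=K$, $\rho\le r$ and $\Delta\le D$.

Choose $k$ to maximize $w=H(W_k|T)$, so that $x\le Kw$. For each $n$, use independent randomness to generate $U_n$ from $(S_n,T)$, such that
$$(U_n,S_n,T)\ \sim\ \big((W_k,S_{1:n-1}),S_n,T\big). \tag{10}$$
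This is the step that is unavailable for pseudo-codes. Let $x',\rho',\Delta'$ be the quantities associated with $T'=(T,U_{1:N})$.

**Lemma 2.** We have $x-x'\le w+\rho$, $\ \rho'\le\rho$, and $\Delta'\le\Delta-w$.

*Proof.* By (10) and the chain rule,
$$\sum_nH(S_n|U_n,T)=H(S_{1:N}|W_k,T)=x-w.$$
Since the $U_n$ are generated separately,
$$x-x'=I(S_{1:N};U_{1:N}|T)\le\sum_nI(S_n;U_n|T)=w+\rho.$$
It follows that $\rho'\le x-w-x'\le\rho$.

Next, fix $q_{1:N}$ in the support of $Q^{[k]}$, and write $A_n=A_{n,q_n}$. Since $A_n$ is a function of $S_n$, (10) gives
$$\sum_nH(A_n|T')\le\sum_nH(A_n|W_k,S_{1:n-1},T)\le H(A_{1:N}|W_k,T).$$
By (4), the last term equals $H(A_{1:N}|T)-w$, which is at most $\sum_nH(A_n|T)-w$. Averaging over $Q^{[k]}$ and using privacy gives $\Delta'\le\Delta-w$. ∎

Iterate this step, starting from constant $T$, to obtain sequences $x_j$ and $w_j$. By Lemma 2, $\rho\le r$ throughout and $\sum_jw_j\le D$. In particular, $x_j\le Kw_j\to0$. Moreover,
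$$\int_{x_{j+1}}^{x_j}\frac y{y+Kr}\,dy\le\frac{x_j}{x_j+Kr}\,(w_j+r)\le w_j.$$
Summing over $j$ yields
$$D\ge\int_0^K\frac y{y+Kr}\,dy=K\Big(1-r\ln\big(1+\tfrac1r\big)\Big).$$
Bounding the denominator by $K+Kr$ gives the second inequality of the theorem. ∎

### B. The Lower Bound in Theorem 1

Fix a pseudo-code with redundancy at most $r$ and download $D$. Set
$$\lambda=1+\frac1{4r},\qquad t^*=\Big\lceil\frac{\ln(8K)}{\ln\lambda}\Big\rceil.$$
Let $(p_j)$ be the distribution on $[0:t^*]$ with $p_j$ proportional to $\lambda^j$. Then $p_0\le1/(8K)$.

Independently at each server, draw $t_n$ from this distribution, and then draw $t_n$ independent queries from $\pi_n$. Let $X_n$ be the set of answers to these queries, and let $X=X_{1:N}$. Fix $k$. Draw $Q^{[k]}$ independently of $X$, and let $Y_n=X_n\cup\{A_{n,Q_n^{[k]}}\}$. Define
$$\rho(X)=\sum_nI(S_n;S_{1:n-1},X_{n+1:N}|X_n)=\Big(\sum_nh(S_n)-K\Big)-\Big(\sum_nh(X_n)-h(X)\Big).$$
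The last bracket is nonnegative and nondecreasing in $X$. Hence $\rho(Y)\le\rho(X)\le r$.

For a set $R$ of answers of server $n$, put
$$\iota_n(R)=I(S_n;W_k,S_{1:n-1},X_{n+1:N}|R).$$
The chain rule gives
$$\sum_n\iota_n(X_n)=\rho(X)+h(W_k|X).$$
By (3) and (4), the set $(S_{1:n-1},Y_{n:N})$ determines $W_k$. Therefore
$$\sum_n\iota_n(Y_n)\le\rho(Y)\le\rho(X).$$

By privacy, $Y_n$ consists of the answers to $t_n+1$ independent queries from $\pi_n$, and it is independent of $X_{n+1:N}$. Since $p_j=\lambda p_{j-1}$ and $0\le\iota_n\le h(S_n)$,
$$\mathbb E\,\iota_n(X_n)\le p_0h(S_n)+\lambda\,\mathbb E\,\iota_n(Y_n).$$
Summing over $n$ gives
$$\mathbb E\,h(W_k|X)\le p_0(K+r)+(\lambda-1)r\le\tfrac12.$$
This holds for every $k$, so
$$K\le\mathbb E\,h(X)+\sum_k\mathbb E\,h(W_k|X)\le t^*D+K/2.$$
Thus $D\ge K/(2t^*)$. Since $\lambda^8\ge2/r$ and $r\ge1/K$, we have $t^*=O(\ln K/\ln(2/r))$. This proves the lower bound in (7). ∎

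## VI. Conclusion

With many servers and small redundancy, the best Shannon-type bound falls short of the optimal PIR download cost by an unbounded factor. In the range of Theorem 3, the relaxed and generic entropic LPs certify only a logarithm of the optimum. No choice of constraints from these programs can therefore approximate the storage-bound regime within a constant factor. Iterated copies, as in Theorem 2, pass both limits.

For fixed $r\le1$, the two sides of (7) still differ by a factor of order $\ln\ln K$. We have also not optimized the constants in Construction-I, and its separation appears only for very large $K$.

## Appendix: Proof of Lemma 1

Each of $s,u,b_k,\nu_\ell$ is a sum of nonincreasing functions of single columns. We repeatedly use the following fact:

> (∗) A concave function of such a sum has nonpositive second difference for two points in different columns.

The functions $\Phi_k,\Psi_k,Z$ are nonincreasing in $X$, and $J_k$ is nondecreasing. Adding a point to a column that is not open changes none of our functions.

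### Step 1: Basic estimates

Throughout this step, all point sets are sparse. Since $u\ge m/\Lambda\ge s/(d\Lambda)$, we have $u/2\ge2^{32}\tau s$. Also $\psi(\tau s)\le2$. It follows that
$$\tau s<u/2,\qquad\psi(u/2)\ge2\psi(\tau s),\qquad Z\le\kappa u/4. \tag{11}$$
If $X'$ is obtained by adding a point to an open column that holds $t$ points, then
$$\kappa\delta^t/10\ \le\ Z(X)-Z(X')\ \le\ \kappa/4. \tag{12}$$
Indeed, $u$ drops by $\delta^t(1-\delta)$ or $\delta^t$, and the second term of $Z$ drops by an amount between $0$ and $\kappa\Lambda^{-2}\ln(dN)$.

A line that contributes to some $J_k$ contains more than $m/2$ points of $X$ in open columns. It therefore contains at least $m^2/5$ ordered pairs of such points. There are at most $m^2d^2$ such pairs in total, and different lines share none. So at most $5d^2$ lines contribute, and
$$\sum_kJ_k(X)\le20\delta d^2\le\frac r4,\qquad\sum_k\big(J_k(X')-J_k(X)\big)\le\frac{40\delta d^2}{m_0}\le\frac\kappa2. \tag{13}$$
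The last inequality uses $m_0\ge r/(5\alpha)$, $\alpha\le2\kappa d^2$ and $\delta d^4\le r/\ln K$.

Next, let $P_k(X)=\Pr(b_k(X)<u(X)/2)$. We claim that
$$\sum_{k=1}^KP_k(X)\le\Lambda^3. \tag{14}$$
We use Janson's inequality [16]. Suppose $B$ has independently chosen elements and $b=\sum_i\mathbf 1[I_i\subseteq B]$. Then
$$\Pr(b\le\mathbb Eb/2)\le\exp\big(-(\mathbb Eb)^2/(8\bar\Delta)\big),$$
where $\bar\Delta$ sums $\Pr(I_i\cup I_j\subseteq B)$ over the ordered pairs with $i=j$ or $I_i\cap I_j\ne\emptyset$.

For $b_k$, we have $\bar\Delta\le m+c_k$. Here $c_k$ counts the ordered pairs of points of $X$ that lie in different open columns and on a common $k$-line. Note that $\sum_kc_k\le m^2d^2$.

If $c_k\le m$, then $P_k\le\exp(-m/(16\Lambda^2))\le1/K$. Otherwise, $P_k\le16c_k/u^2\le16\Lambda^2c_k/m^2$. Hence $\sum_kP_k\le1+16d^2\Lambda^2$, which proves (14).

### Step 2: Switching between $E_1$ and $E_2$

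Let $X'$ be sparse and obtained from $X$ by adding one point. We claim that, for any $\mathcal C$,
$$E_1(X',\mathcal C)\le E_2(X',\mathcal C)\ \Longrightarrow\ E_1(X,\mathcal C)-E_1(X',\mathcal C)\le Z(X)-Z(X'). \tag{15}$$
We may assume that the point joins an open column holding $t$ points. Write $u'=u(X')$. By (11),
$$\Phi_k(X')-\Psi_k(X')\ge\tfrac12\big(1-P_k(X')\big)\,\psi(u'/2).$$
The hypothesis of (15), together with (11) and (14), then gives
$$(|\mathcal C|-\Lambda^3)\,\psi(u'/2)\le\kappa u'/2.$$
Let $\eta=\psi(u'/2+1)-\psi(u'/2)$. By (9), $\eta\le\min\{\sigma,\psi(u'/2)/(16u')\}$. Hence
$$|\mathcal C|\,\eta\le\kappa/32+\Lambda^3\sigma.$$

The new point lowers $b_k$ by at most $1$. It does so only if its column was $k$-blocked, which has probability $\delta^t$. By concavity,
$$\Phi_k(X)-\Phi_k(X')\le\delta^t\eta+\sigma P_k(X').$$
The sum over $k\in\mathcal C$ is at most $\kappa\delta^t/32+2\Lambda^3\sigma$, which is at most $\kappa\delta^t/10$ by (8). Now (15) follows from (12).

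### Step 3: Second differences of $F$ and $G$

Let $V=(X,\mathcal C)$, and let $a,a'$ be two new elements, each a point or a message index. Call this square *admissible* if both of the following hold:

- The point set of $V+a+a'$ is sparse.
- If $a,a'$ are points in the same column, that column holds at most $d-2$ points of $X$.

We show that $\partial F\le0$ on admissible squares, where $\partial=\partial_{aa'}$.

We first reduce $E$ to its two branches. If $E=E_1$ at both $V+a$ and $V+a'$, then $\partial E\le\partial E_1$. In every other case, $\partial E\le\partial E_2$. This is clear if $E=E_2$ at both.

For the mixed case, suppose that $E=E_1$ at $V+a$ and $E=E_2$ at $V+a'$. Then
$$E_1(V)-E_1(V+a)\le E_2(V)-E_2(V+a).$$
This follows from (15) when $a$ is a point, and from $\Phi_k\ge\Psi_k$ when $a$ is a message index. Therefore
$$\partial E\le E_1(V)-E_1(V+a)+E_2(V+a+a')-E_2(V+a')\le\partial E_2.$$

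*Case 1: At least one element is a message index.* The functions $E_1$, $E_2$ and $-\sum_{k\in\mathcal C}J_k$ have message increments that do not depend on $\mathcal C$ and are nonincreasing in $X$. Hence $\partial F\le0$.

*Case 2: The elements are points in different columns.* We may assume that both columns are open. Then $\partial\mu=0$, and (∗) gives $\partial E_1\le0$ and $\partial(-J_k)\le0$. It remains to show that $\partial E_2\le0$.

Write $s_0=s(X)$. The values of $s$ at the four corners are $s_0,s_0-1,s_0-1,s_0-2$. Thus
$$\partial Z\le-\frac{\kappa}{\Lambda^2s_0}.$$

Now fix $B$ and $\tau$, and consider $\psi(\min\{b_k,\tau s\})$. This function is nonincreasing and drops by at most $\sigma$ per point, so its second difference is at most $\sigma$. By (∗), the second difference is nonpositive if the same argument attains the minimum at all four corners.

If that fails, two things must happen. First, $b_k<u/2$ at some corner, by (11). Second, $\tau$ lies between the smallest and the largest of the four ratios $b_k/s$.

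Since $b_k\le s$, each step of the square changes this ratio by at most $1/(s_0-2)$. The four ratios therefore lie in an interval of length at most $3/s_0$. Given $B$, the probability that $\tau$ lies in this interval is at most $3\Lambda^2/s_0$. Applying (14) at the four corners and then (8), we obtain
$$\sum_{k\in\mathcal C}\partial\Psi_k\le\frac{12\Lambda^5\sigma}{s_0}\le\frac\kappa{\Lambda^2s_0}.$$
Hence $\partial E_2\le0$.

*Case 3: The elements are points in the same column.* Here $\partial\mu=-\kappa$. By (13), the $J_k$ terms contribute at most $\kappa/2$. It suffices to show that $\partial E\le\kappa/2$.

If $E=E_1$ at both middle corners, then (15) and (12) give
$$\partial E_1\le E_1(V)-E_1(V+a)\le\kappa/4.$$

For $E_2$, (12) gives $\partial Z\le\kappa/4$. Admissibility ensures that $s$ again takes the values $s_0,s_0-1,s_0-1,s_0-2$. So $\psi(\min\{b_k,\tau s\})$ has nonpositive second difference unless $b_k<u/2$ at some corner. By (14),
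$$\partial E_2\le\kappa/4+4\Lambda^3\sigma\le\kappa/2.$$

This proves $\partial F\le0$ in all three cases.

The function $|\mathcal C\setminus\mathcal C'|$ is jointly submodular in $(\mathcal C,\mathcal C')$. Hence the expression minimized in the definition of $G$ is submodular on the product of an admissible square with the lattice of all sets $\mathcal C'$. Minimizing a submodular function over some of its coordinates preserves submodularity. Therefore $\partial G\le0$ on every admissible square.

### Step 4: Monotonicity of $h$

Monotonicity in $\mathcal C$ is clear from the definition of $G$.

Let $X'$ be obtained from $X$ by adding a point to an open column. We may assume that $h(X',W_{\mathcal C})<K$, so both sets are sparse. Let $\mathcal C'$ attain the minimum in $G(X',\mathcal C)$, and write $s'=s(X')$. By (13),
$$\sum_{k\in\mathcal C'}\Psi_k(X')\le E(X',\mathcal C')\le K+r-\mu(X')\le2\kappa ds'.$$

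On the event $b_k(X')\ge u(X')/2$, the quantity $\psi(\min\{b_k,\tau s\})$ equals $\psi(\tau s')$ at $X'$. By (9), it has then dropped by at most $\psi(\tau s')/(32s')$. Off this event, it has dropped by at most $\sigma$. Hence
$$\sum_{k\in\mathcal C'}\big(\Psi_k(X)-\Psi_k(X')\big)\le\kappa d/16+\Lambda^3\sigma.$$
Combining this with (12) and (15), whichever branch attains $E(X',\mathcal C')$, we get
$$E(X,\mathcal C')-E(X',\mathcal C')\le\kappa/4+\kappa d/16+\Lambda^3\sigma.$$

The $J_k$ terms lower $F$ by at most a further $\kappa/2$, while $\mu$ rises by at least $\kappa(d+1)$. Thus $F(X,\mathcal C')\le F(X',\mathcal C')$, and so $G(X,\mathcal C)\le G(X',\mathcal C)$.

### Step 5: Submodularity of $h$

Consider any square $V,a,a'$. If $h(V+a)=K$ or $h(V+a')=K$, then $\partial h\le0$ by monotonicity.

Suppose next that $a,a'$ lie in one column holding at least $d-1$ points of $X$. Then $h$ takes the same value at the three upper corners, and monotonicity again suffices.

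In the remaining case, $h=G<K$ at both middle corners. A set with exactly $m_0$ open columns has
$$G\ge\mu-r/4\ge K+r-\alpha m_0-r/4>K.$$
So the middle corners have more than $m_0$ open columns, and the square is admissible. Since $h\le G$ at the other two corners, Step 3 gives $\partial h\le\partial G\le0$.

Finally, $h(\emptyset)=0$, as computed in Section IV-A. Hence $h$ is a polymatroid. ∎
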